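\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}

\title{The error of inserting a synthetic observation in a dominated
experiment is a minimax risk, up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deficiency between $n$ and $n+1$ independent observations is commonly
bounded by keeping the sample and inserting one synthetic observation. We
characterise the smallest total variation error attainable in this way, for
every dominated experiment on a standard Borel space. Up to an additive $1/n$,
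and powers of $\log n$ in the error and the sample size, it is the minimax risk
of estimating the underlying measure $P$ in the norm $L^1+n^{-1/2}L^2(P)$.
Nothing is assumed about likelihood ratios, dimension or estimability. In
particular, the result covers all errors of order $1/\sqrt n$ and above, which
is the range occupied by experiments that cannot be uniformly estimated in total
variation distance. The requirement that the sample be kept is essential: there
is an experiment whose deficiency is $O(1/\sqrt n)$ and in which every insertion
has worst-case error one.
\end{abstract}

\section{Introduction}

Le~Cam~\cite{LeCam} proposed measuring the worth of an additional observation by
the deficiency between $n$ and $n+1$ repetitions of an experiment. The general
tool for bounding this quantity is due to Helgeland~\cite{Helgeland}. One
estimates the unknown measure from part of the sample, draws a value from the
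estimate, and hides that value among the remaining observations. This yields the
rate $1/n$ in finite-dimensional experiments~\cite{Helgeland,Mammen}.

Wiklund~\cite{Wiklund} observed that the construction can succeed with an
estimate that ignores the data. For the densities on the unit interval that are
bounded below by a constant, inserting a uniform value attains the correct rate
$1/\sqrt n$, although these densities cannot be uniformly estimated in total
variation distance. That paper points to a parallel between rates and the
existence of good estimators, and shows that consistency in total variation is
the wrong meaning of ``good''. This raises two questions. Is there a right
meaning? Can one do substantially better than Helgeland's construction by
letting the synthetic value depend on the very observations among which it is
hidden?

We answer both for procedures that keep the genuine observations. There is one
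loss function whose minimax risk determines the best possible error in every
dominated experiment on a standard Borel space, up to logarithmic factors and an
additive $1/n$. Helgeland's construction is therefore optimal among such
procedures, to the same accuracy. The loss charges in full for mass placed where
the true measure has none, and only lightly for mass that is left out. This is
why its risk can vanish when consistent estimation is impossible.

Sufficient conditions of this kind are known. Low and Zhou~\cite{LowZhou} use a
loss lying between the Hellinger and $\chi^2$ losses. Axelrod et
al.~\cite{AGHSV}, who call the problem sample amplification, use the $\chi^2$
risk, and show that unrestricted amplification and estimation are in general not
comparable. Insertion without sample splitting is analysed for discrete
distributions in~\cite{FKMT}. The closest converse known to us is
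\cite[Proposition~1]{AGSV}: for a $d$-dimensional Gaussian mean, a procedure
that keeps the sample needs of order $d/\log d$ observations to add one. Our
contribution is a converse that uses no structure of the experiment. It concerns
one additional observation, and we do not determine the logarithmic factors.

The obstacle is cancellation. The likelihood ratio of the completed sample is an
average of $n+1$ terms, each depending on all the observations, and nothing
forces the terms to be well behaved when their average is. We average the
procedure over sparse subsamples, as in bagging~\cite{Breiman}. After this, an
observation may still raise the other terms a great deal but can hardly lower
them, so that large terms cannot cancel. To exploit this we approximate each
term by a polynomial with non-negative coefficients. That step adapts the
decompositions into juntas and spread parts of~\cite{GLMWZ,KMR,ALWZ}, and its
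concentration estimate is related to those of~\cite{KimVu,KLLM}. Errors below
$1/\sqrt n$ need a second argument, which uses the posterior probability of the
true parameter as a test statistic.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:main} states the
results. The upper and lower bounds are proved in Sections~\ref{sec:upper}
and~\ref{sec:lower}, with the supporting lemmas proved in
Section~\ref{sec:proofs}. Appendix~\ref{sec:facts} collects the standard facts
that we use.

\section{Notation and Terminology}\label{sec:notation}

Throughout, $\cE=(X,P_\theta;\theta\in\Theta)$ is an experiment on a standard
Borel space, dominated by a probability measure $\mu$. We write $P$ for
$P_\theta$ and $p$ for its density. Integrals without an indicated measure are
with respect to $\mu$. Total variation distance takes values in $[0,1]$,
deficiency is denoted by $\delta$, and $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

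Unless otherwise stated, a sample $S=(X_1,X_2,\dots)$ consists of independent
observations from $P$, and $S-i$ is the sample with $X_i$ removed. A
\emph{density estimator} is a jointly measurable $f(x\mid S)\ge0$ with
$\int f(\cdot\mid S)=1$. The experiment is \emph{estimable} if its minimax risk
in total variation distance tends to zero. The letter $C$ denotes absolute
constants, which may differ between occurrences.

\section{Main results}\label{sec:main}

\begin{definition}[Insertion error]
Given a Markov kernel $q$ from $X^n$ to $X$, let $I_q$ be the kernel that draws
$Y$ from $q(\cdot\mid x_1,\dots,x_n)$ and returns a uniformly random permutation
of $(x_1,\dots,x_n,Y)$. The insertion error of $\cE$ is
\[
\alpha_n=\inf_q\sup_\theta
\|I_qP_\theta^{\otimes n}-P_\theta^{\otimes n+1}\|_{\mathrm{TV}}.
\]
\end{definition}

A random permutation cannot increase the distance to $P^{\otimes n+1}$, so this
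is the best error of any procedure whose output contains its input. Clearly
$\delta(\cE^{\otimes n},\cE^{\otimes n+1})\le\alpha_n$.

\begin{definition}[Insertion risk]
For $f\in L^1(\mu)$ put
\[
\|f\|_n=\inf_{f=f_1+f_2}\Bigl\{\int|f_1|
+\Bigl(\frac1n\int\frac{f_2^2}{p}\Bigr)^{1/2}\Bigr\},
\]
where $f_2$ must vanish on $\{p=0\}$. The norm depends on the true density $p$.
The insertion risk of $\cE$ is
\[
R_n=\inf_{\hat p}\sup_\theta\E_\theta\|\hat p-p_\theta\|_n,
\]
where $\hat p$ ranges over density estimators based on $n$ observations.
\end{definition}

Both $\alpha_n$ and $R_n$ are non-increasing, since observations may be ignored
and the norm decreases with $n$. If all densities satisfy $p\ge1/r$, the
estimator $\hat p=1$ gives $R_n\le\sqrt{r/n}$, which is the rate
of~\cite{Wiklund}. The upper bound is Helgeland's lemma expressed in this norm.

\begin{theorem}\label{thm:upper}
For every dominated experiment on a standard Borel space and every $n$, one has
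$\alpha_{2n}\le R_n$.
\end{theorem}

Our main result is the converse.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for every dominated experiment on a
standard Borel space, every $n\ge3$ and every $N\ge Cn(\log n)^7$,
\[
R_N\le C(\log n)^C\Bigl(\alpha_n+\frac1n\Bigr).
\]
\end{theorem}

By monotonicity, the two theorems identify polynomial rates.

\begin{corollary}\label{cor:rates}
Let $\cE$ be as above. For $0\le\beta<1$, one has $\alpha_n=n^{-\beta+o(1)}$ if
and only if $R_n=n^{-\beta+o(1)}$. Moreover, $\alpha_n\le n^{-1+o(1)}$ if and
only if $R_n\le n^{-1+o(1)}$.
\end{corollary}

The next statement is more elementary and loses no logarithms. Its first part
says that a lower bound on the densities, approximate and possibly learnt from
the data, is the only reason for which insertion ever succeeds. Its second part
says that no experiment that fails to be estimable has an insertion error of
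smaller order than the example of~\cite{Wiklund}.

\begin{proposition}\label{prop:qual}
Let $\cE$ be as above.
\begin{enumerate}
\item[(a)] The following are equivalent: $\alpha_n\to0$; $R_n\to0$; for every
$\eta>0$ there are $K<\infty$ and a density estimator $\hat p$, based on finitely
many observations, with $\sup_\theta\E_\theta\int(\hat p-Kp_\theta)_+\le\eta$.
\item[(b)] If $\cE$ is not estimable, then $\liminf_n\sqrt n\,\alpha_n>0$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:proofs}. Finally, $\alpha_n$ cannot be replaced
by the deficiency in Theorem~\ref{thm:lower}.

\begin{proposition}\label{prop:example}
Let one observation consist of either one or two independent points, each with
probability $1/2$, from a completely unknown density $f$ on $[0,1]$. Then
$\delta(\cE^{\otimes n},\cE^{\otimes n+1})\le C/\sqrt n$, whereas $\alpha_n=1$
for every $n$.
\end{proposition}

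\begin{proof}
The total number of points in $n$ observations is distributed as
$n+\mathrm{Bin}(n,1/2)$. This law moves by at most $C/\sqrt n$ in total
variation when $n$ increases by one. Concatenate the points and regroup them
into $n+1$ observations, drawing the group sizes from their conditional law
given the total whenever this is possible. This proves the first claim.

For the second, let $\mu$ correspond to $f=1$. We may assume that $q$ has a
$\mu$-density (see the proof of Lemma~\ref{lem:prep}). Fix a rational
$\beta\in(0,1)$, divide $[0,1]$ into $k$ equal cells with $\beta k$ an integer,
and let $f$ be uniform on $\beta k$ randomly chosen cells. The data and $Y$ have
joint density at most $\beta^{-2n}q$. Hence the probability that the first point
of $Y$ shares a cell with a data point tends to zero as $k\to\infty$. Given the
data, an unoccupied cell belongs to the support of $f$ with probability at most
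$\beta$. Thus $\alpha_n\ge1-\beta$.
\end{proof}

\section{Proof of upper bound (Theorem~\ref{thm:upper})}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Compute $\hat p$ from the first $n$ observations, and insert a value drawn from
$\hat p$ at a random position among the other $n$. Put $u=\hat p/p-1$ on
$\{p>0\}$. Given the first half, the distance between the completed second half
and $P^{\otimes n+1}$ is
\[
\frac12\E\Bigl|\frac1{n+1}\sum_{i=1}^{n+1}u(X_i)\Bigr|
+\frac12\int_{\{p=0\}}\hat p\le\|\hat p-p\|_n,
\]
by~\eqref{eq:N3}. Average over the first half and permute all $2n+1$ values.
\end{proof}

\section{Proof of lower bound (Theorem~\ref{thm:lower})}\label{sec:lower}

We state five lemmas and deduce the theorem at the end of the section. Since
$R_N\le2$, we may assume that $n$ exceeds any given absolute constant. Put
\[
a=\alpha_n+\frac2n,\quad L=\lceil\log n\rceil,\quad s=L^{-5},\quad
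M=\frac{4n}{s}+1,\quad\kappa=10L,
\]
so that $M\le n^2$. We write $A\lesssim B$ for $A\le CL^CB$. The first step is
to regularise the likelihood ratio of a nearly optimal kernel.

\begin{lemma}\label{lem:prep}
There is a density estimator $q(x\mid T)$ based on $n$ observations, and for
each $\theta$ a function $g(x\mid T)$, both symmetric in $T$, such that
\begin{equation}\label{eq:g}
\frac1n\le g\le4n,\qquad\int g(\cdot\mid T)\,dP=1,\qquad\E|\Lambda-1|\le Ca,
\end{equation}
and $\E\int|gp-q|\le Ca$. Here $\Lambda=\frac1{n+1}\sum_ig(X_i\mid S-i)$ for a
sample $S$ of size $n+1$.
\end{lemma}

Extend $q$ and $g$ to samples of size greater than $n$ by averaging over
subsamples of size $n$, and set both equal to $1$ on smaller samples. For a
sample $S$, let $\E_T$ denote the average over a subsample $T$ that keeps each
observation independently with probability $s$. Define
\[
\gamma(x\mid S)=\E_T\,q(x\mid T),\qquad G(x\mid S)=\E_T\,g(x\mid T).
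\]
The function $\gamma$ is a density estimator, whereas $G$ depends on $\theta$.
When the sample is not indicated it has size $M-1$. In that case $|T|<n$ has
exponentially small probability, so
\begin{equation}\label{eq:close}
\E\int|Gp-\gamma|\le Ca.
\end{equation}
For a sample $S$ of size $M$, put $G_i=G(X_i\mid S-i)$ and $V=\sum_i(G_i-1)$.
The following lemma is the centre of the proof.

\begin{lemma}\label{lem:flat}
For every $\theta$, one has $\E|V|\lesssim na$ and
$\E\|(G-62)_+\,p\|_n\lesssim a$.
\end{lemma}

Together with~\eqref{eq:close} and $\|p\|_n\le n^{-1/2}$, it gives
\begin{equation}\label{eq:first}
\E\|\gamma\|_n+\E\|\gamma-p\|_n\lesssim a+n^{-1/2}.
\end{equation}
This already proves the theorem for errors of order at least $1/\sqrt n$. For
smaller errors we first find an estimate within a constant factor of $p$ outside
a small set.

\begin{lemma}\label{lem:pilot}
There are a number $b$ with $a\le b\lesssim a$, and a random function $r\ge0$
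with $\int r\le2$ computed from at most $CL^2M$ observations, with the following
property. Let $B=\{|r-p|>p/2\}$ and $\tau=16nb^2$. For every $\theta$, the event
$\cA$ that
\[
\|p\one_B\|_n\le4b,\qquad\|r\one_B\|_n\le6b,\qquad P(B)\le\tau
\]
has probability at least $1-n^{-2}$.
\end{lemma}

With $r$ in hand, an estimator can be improved repeatedly.

\begin{lemma}\label{lem:improve}
Suppose that $\tau\le1/2$. Fix a finitely supported prior and let $\E$ include
the average over $\theta$. Let $\hat p$ be a density estimator, which may depend
on the observations used for $r$. With $2M+n$ further observations one can
construct a density estimator $\hat p'$ such that
\[
\E h^2(\hat p',p)\lesssim\tau+\bigl(\tau\,\E h^2(\hat p,p)\bigr)^{1/2}.
\]
\end{lemma}

The last lemma removes the prior.

\begin{lemma}\label{lem:minimax}
Let $A>0$. Suppose that for every finitely supported prior some density
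estimator based on $N$ observations has average risk
$\E\|\hat p-p\|_n\le A$. Then some density estimator based on $N$ observations
has risk at most $4A$ at every $\theta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\|\cdot\|_N\le\|\cdot\|_n$, it is enough to attain risk $\lesssim a$ in
$\|\cdot\|_n$ from $CnL^7$ observations. If $\tau>1/2$, then
$n^{-1/2}\lesssim a$, and~\eqref{eq:first} does this.

Otherwise fix a finitely supported prior. By Lemma~\ref{lem:improve} and the
inequality between arithmetic and geometric means,
\[
\E h^2(\hat p',p)\le\tfrac12\E h^2(\hat p,p)+CL^C\tau.
\]
Starting from $\hat p=1$ and iterating $2L$ times gives an estimator with
$\E h^2(\hat p,p)\lesssim\tau$, because $\tau\ge16/n$.

Put $\tilde p=\min(\hat p,2r)$. Outside $B$ we have $p\le2r\le3p$, and hence
$|\tilde p-p|\le3\sqrt p\,|\sqrt{\hat p}-\sqrt p|$. On $B$ we have
$|\tilde p-p|\le2r+p$. Thus, on $\cA$,
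\[
\|\tilde p-p\|_n\le3n^{-1/2}h(\hat p,p)+16b.
\]
The norm is always at most $2$, so $\E\|\tilde p-p\|_n\lesssim a$. Restore the
missing mass by taking $\tilde p+(1-\int\tilde p)\gamma$, with $\gamma$ computed
from a fresh sample. By~\eqref{eq:N2} its loss is at most
\[
\|\tilde p-p\|_n\bigl(1+\sqrt n\,\|\gamma\|_n\bigr).
\]
The two factors are independent given $\theta$. The second has conditional
expectation $\lesssim1$, by~\eqref{eq:first} and $a\le n^{-1/2}$. The average
risk is therefore $\lesssim a$. We have used at most $CL^2M\le CnL^7$
observations, and Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

\section{Remaining proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:prep}]
Take a kernel with error at most $\varepsilon=\alpha_n+1/n$. Symmetrising it in
$T$ leaves the output law unchanged. The error at $\theta$ equals
$\E(1-\Lambda_0)_+$, where $\Lambda_0$ is the density of the absolutely
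continuous part of that law with respect to $P^{\otimes n+1}$. Replacing the
$\mu$-singular part of the kernel by a multiple of $\mu$ can only increase
$\Lambda_0$. We may therefore assume that the kernel has a density $q$. With
$g_0=q/p$ on $\{p>0\}$, we then have
$\Lambda_0=\frac1{n+1}\sum_ig_0(X_i\mid S-i)$.

As $\E\Lambda_0\le1$, both $\E(\Lambda_0-1)_+$ and
$\E\int_{\{p=0\}}q=1-\E\Lambda_0$ are at most $\varepsilon$. Let
$g_1=\min(g_0,2n+2)$. A term exceeding $2n+2$ forces $\Lambda_0>2$, so by
symmetry
\[
\E\int(g_0-g_1)\,dP\le\E\,\Lambda_0\one\{\Lambda_0>2\}\le2\varepsilon.
\]
Now take $g=1+(1-\frac1n)(g_1-\int g_1\,dP)$. It has the stated bounds and
integral, and $\E\int|g-g_0|\,dP\le Ca$, which gives the other claims.
\end{proof}

Lemma~\ref{lem:flat} rests on three facts about subsampling. The first says that
an observation can hardly lower an average over sparse subsamples.

\begin{lemma}\label{lem:entropy}
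Let $T$ contain each element of a finite index set independently with
probability $s\le1/2$. Let $0\le f(T)\le\bar f$ and $F=\E f>0$. Put
$F^{+j}=\E[f\mid j\in T]$ and $D_j=F-\E[f\mid j\notin T]$. Then
\begin{equation}\label{eq:entropy}
\sum_j\frac{D_j^2}{\max(F,F^{+j})}\le8sF\log(\bar f/F).
\end{equation}
Moreover,
\[
\sum_jD_j^2\le8F^2\log(\bar f/F),\qquad
\sum_j(D_j)_-^2\le8sF^2\log(\bar f/F),\qquad(D_j)_-\le2sF.
\]
\end{lemma}

\begin{proof}
Tilt the law of $T$ by $f/F$. The tilted probability of $j\in T$ is
$\pi_j=sF^{+j}/F$, and $D_j=F(\pi_j-s)/(1-s)$. The relative entropy of the tilt
is at most $\log(\bar f/F)$. Since the original law is a product, it is at least
the sum of the marginal relative entropies. The $j$th of these is at least
$(\pi_j-s)^2/(2\max(\pi_j,s))$, by Taylor's formula. This
proves~\eqref{eq:entropy}. The rest follows from $0\le\pi_j\le1$ and the fact
that $D_j<0$ exactly when $F^{+j}<F$.
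\end{proof}

For the next two lemmas, let $X$ be finite and let $P$ have full support. From a
sample $S$ of size $m\le M$, form $\omega\in(X\cup\{*\})^m$ by keeping each
coordinate independently with probability $s$ and replacing it by $*$ otherwise.
A \emph{pattern} $J$ prescribes values in $X$ on a set of $|J|$ coordinates. We
write $J\subset\omega$ or $J\subset S$ when these values are taken. Call
$f(\omega)$ \emph{spread} if $0\le f\le4n$ and
$\E[f\mid J\subset\omega]\le2^{|J|}$ for every pattern, including the empty one.

\begin{lemma}\label{lem:spread}
If $f$ is spread and $F=\E[f\mid S]$, then
$\E(|F-\E f|-\frac14)_+\le n^{-20}$.
\end{lemma}

\begin{proof}
Let $A$ be the supremum of $\|F\|_{L^\kappa}$ over all spread functions of at
most $M$ coordinates, so that $1\le A\le4n$. Fixing one coordinate of a spread
function at a value in $X$ and dividing by $2$ gives a spread function. Hence
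$\|F^{+j}\|_{L^\kappa}\le2A$, and
$\|\max_jF^{+j}\|_{L^\kappa}\le2M^{1/\kappa}A\le CA$.

Apply~\eqref{eq:entropy} conditionally on $S$. Since
$F\log(4n/F)\le CL(F+1)$,
\[
\sum_jD_j^2\le CsL\,(F+1)\max\bigl(F,\max_jF^{+j}\bigr),
\]
which is also true when $F=0$. As $F-D_j$ does not depend on $X_j$,
inequality~\eqref{eq:square} gives
\[
\|F-\E f\|_{L^\kappa}\le C\kappa^{3/2}\sqrt{sL}\,A\le A/100
\]
for large $n$. Since $\E f\le1$, taking the supremum over $f$ gives
$A\le1+A/100$. Thus $\|F-\E f\|_{L^\kappa}\le1/50$, and the expectation in the
statement is at most $(4/50)^\kappa\le n^{-20}$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $0\le f(\omega)\le4n$ and $F=\E[f\mid S]$. There is a function
\[
H(S)=\sum_{|J|\le\log_2(4n)}w_J\one\{J\subset S\},\qquad w_J\ge0,
\]
such that $H/2-1\le F\le2H+2$ with probability at least $1-n^{-18}$.
\end{lemma}

\begin{proof}
Start with the remainder $f_*=f$. Choose $J$ maximising
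$2^{-|J|}\E[f_*\mid J\subset\omega]$, and stop if the maximum is at most $1$.
Otherwise put $a_J=\E[f_*\mid J\subset\omega]$, so that $2^{|J|}<a_J\le4n$. Let
$f_J$ be the restriction of $f_*/a_J$ to $\{J\subset\omega\}$, viewed as a
function of the other coordinates. By maximality, $f_J$ is spread, and its mean
is $1$. Set $f_*$ to zero on $\{J\subset\omega\}$ and repeat.

The process stops with a spread remainder. Writing $F_*$ and $F_J$ for
conditional expectations given $S$, and $w_J=a_Js^{|J|}$, we have
\[
F=F_*+\sum_Jw_J\one\{J\subset S\}F_J.
\]
Each $F_J$ is independent of the indicator beside it, and $\E H\le\E f\le4n$. By
Lemma~\ref{lem:spread}, both $(F-\frac54(H+1))_+$ and $(\frac34H-F)_+$ have
expectation at most $(1+4n)n^{-20}$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
We use only~\eqref{eq:g} and the symmetry of $g$. These are preserved by taking
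the conditional expectation of $g$ given the cells of a finite partition of $X$
in which its $n+1$ arguments lie. Along a refining sequence of partitions that
generates the $\sigma$-algebra, these conditional expectations converge in
$L^1$, and both conclusions pass to $L^1$ limits. We may therefore assume that
$X$ is finite and that $P$ has full support.

\emph{Bounds on $V$.} Let $v(T)=\sum_{i\in T}(g(X_i\mid T-i)-1)$, so that
$V=s^{-1}\E_Tv(T)$. If $|T|\le n$ then $v(T)=0$. Otherwise $v(T)/|T|$ is the
average of $\Lambda-1$ over the subsamples of size $n+1$. Thus
$\E|v(T)|\le CsMa$. Let $V^{-j}=s^{-1}\E_T[v(T)\mid j\notin T]$, which is $V$
computed from $S-j$. Applying Lemma~\ref{lem:entropy} to $1+v_+$ and $1+v_-$,
and recalling that $na\ge1$, we get
\begin{equation}\label{eq:V}
\E|V|+\E\Bigl(\sum_j(V-V^{-j})^2\Bigr)^{1/2}\lesssim na.
\end{equation}
For $i\ne j$ put $D_{ij}=G_i-G(X_i\mid S-i-j)$. Then
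\begin{equation}\label{eq:D}
V-V^{-j}=G_j-1+\sum_{i\ne j}D_{ij},\qquad
\E[G_i-1\mid S-i]=\E[D_{ij}\mid S-i]=0.
\end{equation}
Lemma~\ref{lem:entropy} also gives
\begin{equation}\label{eq:Dbounds}
\sum_jD_{ij}^2\le CLG_i^2,\qquad\sum_j(D_{ij})_-^2\le CsLG_i^2,\qquad
(D_{ij})_-\le2sG_i.
\end{equation}

\emph{Monotone weights.} For each $j$ and each value of $X_j$, apply
Lemma~\ref{lem:poly} to $g(X_j\mid\cdot)$ on the sample $S-j$, and call the
resulting function $H_j$. Outside an exceptional event of probability at most
$n^{-16}$,
\begin{equation}\label{eq:approx}
H_j/2-1\le G_j\le2H_j+2\quad\text{for all }j.
\end{equation}
Let $H_j^{-i}$ be $H_j$ with the patterns involving coordinate $i$ omitted. It
does not depend on $X_i$, it is at most $H_j$, and
$\sum_{i\ne j}(H_j-H_j^{-i})\le CLH_j$. Define
\[
\psi(t)=\min\bigl\{t\min(1,t/30)^\kappa,\,2n\bigr\},
\]
and put $\psi_j=\psi(H_j)$, $\psi_j^{-i}=\psi(H_j^{-i})$ and
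$\Delta_{ij}=\psi_j-\psi_j^{-i}$. The function $\psi$ is non-decreasing and
$\psi(t)/t^{\kappa+1}$ is non-increasing. Hence
$\psi(t)-\psi(t')\le(\kappa+1)\psi(t)(t-t')/t$ for $0\le t'<t$, and so
\begin{equation}\label{eq:Delta}
0\le\Delta_{ij}\le\psi_j,\qquad\sum_{i\ne j}\Delta_{ij}\le CL^2\psi_j.
\end{equation}
Next put
\[
\sigma^2=1+\sum_j\psi_j^2,\qquad
\sigma_{-i}^2=1+\sum_{j\ne i}(\psi_j^{-i})^2,\qquad
t_i=1-\sigma_{-i}/\sigma.
\]
Here $1\le\sigma_{-i}\le\sigma\le n^3$, and $\sigma_{-i}$ does not depend on
$X_i$. Since $t_i\le(\psi_i^2+2\sum_j\psi_j\Delta_{ij})/\sigma^2$, we have
$\sum_it_i\le CL^2$. Also $t_i\le\log(\sigma/\sigma_{-i})\le CLt_i$.
By~\eqref{eq:D},
$\E\sum_i(G_i-1)\log(\sigma/\sigma_{-i})=\E\,V\log\sigma$, and therefore
\begin{equation}\label{eq:tG}
\E\sum_it_iG_i\le3L\,\E|V|+CL^3\lesssim na.
\end{equation}

\emph{Large terms do not cancel.} We claim that $\E\sigma\lesssim na$. Put
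$\phi_j=\psi_j/\sigma$ and $\phi_j^{-i}=\psi_j^{-i}/\sigma_{-i}$. As vectors
indexed by $j$, these have Euclidean norm at most $1$, and
$\phi_j-\phi_j^{-i}=\Delta_{ij}/\sigma-t_i\phi_j^{-i}$. By~\eqref{eq:D} we have
$\E\,\phi_j^{-i}D_{ij}=0$. Using~\eqref{eq:Dbounds}, it follows that
\begin{align*}
\E\sum_j\phi_j(G_j-1)
&=\E\sum_j\phi_j(V-V^{-j})-\E\sum_{i\ne j}(\phi_j-\phi_j^{-i})D_{ij}\\
&\le\E\Bigl(\sum_j(V-V^{-j})^2\Bigr)^{1/2}+C\sqrt L\,\E\sum_it_iG_i+\E\,\Xi,
\end{align*}
where $\Xi=\sigma^{-1}\sum_{i\ne j}\Delta_{ij}(D_{ij})_-$. So, by~\eqref{eq:V}
and~\eqref{eq:tG},
\begin{equation}\label{eq:key}
\E\Bigl[\sum_j\phi_j(G_j-1)-\Xi\Bigr]\lesssim na.
\end{equation}

Suppose that~\eqref{eq:approx} holds. If $H_j\ge8$, then
$G_j-1\ge H_j/4\ge(\psi_j+1)/8$. If $H_j<8$, then $\psi_j\le8n^{-10}$. Thus
\[
\sum_j\phi_j(G_j-1)\ge\frac\sigma8+\frac1{8\sigma}\sum_j\psi_j-1.
\]
By~\eqref{eq:Dbounds} and~\eqref{eq:Delta}, the indices $i$ with $G_i\le62$
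contribute at most $CsL^2\sigma^{-1}\sum_j\psi_j$ to $\Xi$. For the other
indices $H_i>30$, and so $G_i\le3\psi_i$. By the Cauchy--Schwarz inequality they
contribute at most
\[
\frac1\sigma\Bigl(\sum_{i\ne j}\Delta_{ij}^2\Bigr)^{1/2}
\Bigl(CsL\sum_i\psi_i^2\Bigr)^{1/2}\le C\sqrt{sL^3}\,\sigma.
\]
As $s=L^{-5}$, the bracket in~\eqref{eq:key} is at least $\sigma/16-1$ for large
$n$. On the exceptional event, both the bracket and $\sigma$ are at most $n^6$
in absolute value. This proves the claim.

\emph{Conclusion.} Under~\eqref{eq:approx} we have $(G_j-62)_+\le3\psi_j$. Fix
$S-j$, regard $\psi_j$ as a function of $X_j$, and let $\E_j$ denote integration
over $X_j$. Use the $L^1$ part of the norm where $t_j>1/2$ and on the
exceptional event, and the $L^2$ part elsewhere. Summing over $j$ gives
\[
M\,\E\|(G-62)_+p\|_n\le1+3\,\E\sum_j\psi_j\one\{t_j>\tfrac12\}
+\frac3{\sqrt n}\sum_j\E\bigl(\E_j\,\psi_j^2\one\{t_j\le\tfrac12\}\bigr)^{1/2}.
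\]
The first sum is at most $2\sigma\sum_jt_j\le CL^2\sigma$. When $t_j\le1/2$ we
have $\sigma\le2\sigma_{-j}$, so the second sum is at most
\[
\Bigl(\sum_j\E\sigma_{-j}\Bigr)^{1/2}
\Bigl(\E\sum_j\frac{\psi_j^2\one\{t_j\le\frac12\}}{\sigma_{-j}}\Bigr)^{1/2}
\le\sqrt{2M}\,\E\sigma.
\]
Since $n\le M\lesssim n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Let $m(x)=\E G(x)$. By~\eqref{eq:D}, $\E[V\mid X_j]=m(X_j)-1$. If $|\phi|\le1$
and $n\int\phi^2\,dP\le1$, then
\[
M\int\phi\,(m-1)\,dP
=\E\Bigl[V\sum_{j=1}^M\Bigl(\phi(X_j)-\int\phi\,dP\Bigr)\Bigr].
\]
By Bernstein's inequality, the sum is $\lesssim1$ in absolute value except with
probability $n^{-10}$. The product is bounded by $n^6$. Lemma~\ref{lem:flat} and
the dual formula~\eqref{eq:N1} therefore give $\|(m-1)p\|_n\lesssim a$. By
Lemma~\ref{lem:flat} and Jensen's inequality, the same bound holds with $m$
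replaced by $m'=\E\min(G,62)$.

Let $K$ be an odd integer that is a sufficiently large multiple of $L$, up to
rounding. At each point, the average of $K$ independent copies of $\min(G,62)$
is within $1/4$ of $m'$ except with probability $n^{-2}$. Let $\bar\gamma$ be
the average of $K$ independent copies of $\gamma$. By~\eqref{eq:close} and
Lemma~\ref{lem:flat}, the function $e=(|\bar\gamma-p|-p/4)_+$ satisfies
$\E\|e\|_n\le b/40$, for some $b$ with $a\le b\lesssim a$ that does not depend
on $\theta$.

Let $r$ be the pointwise median of $K$ independent copies of $\bar\gamma$. It is
at most twice their mean, so $\int r\le2$. Call a copy good if
$\|e\|_n\le b/4$, which has probability at least $9/10$. Except with probability
$n^{-2}$, at least $3K/4$ copies are good. At any point, at least half of the
copies are as far from $p$ as $r$ is, and then at least $K/4$ of these are good.
Thus $e'=(|r-p|-p/4)_+$ is at most $4/K$ times the sum of $e$ over the good
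copies, and $\|e'\|_n\le b$. On $B$ we have $p\le4e'$ and $r\le6e'$.
Finally,~\eqref{eq:N2} gives $P(B)\le\max(4b,16nb^2)=\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:improve}]
The complement of $\cA$ contributes at most $2n^{-2}\le\tau$ to the risk, so we
restrict expectations to $\cA$. Let $\nu=p\one_{B^c}/P(B^c)$. Then $\nu\le4r$
and $h^2(\nu,p)\le2\tau$. Take a fresh sample $S$ of size $2M$ and let
$O=\{i:X_i\notin B\}$.

Let $\Gamma_i$ and $\gamma_i$ be the averages of $G(\cdot\mid U)$ and
$\gamma(\cdot\mid U)$ over the subsamples $U$ of $S-i$ of size $M-1$. Put
\[
c_i=\int\Gamma_i\nu,\qquad W=\sum_{i\in O}\bigl(\Gamma_i(X_i)-c_i\bigr).
\]

\emph{The set $B$ has little effect.} We first show that, conditionally on
$\theta$ and the earlier observations,
\begin{equation}\label{eq:W}
\E|W|\lesssim na,\qquad\E|c_i-1|\lesssim\tau.
\end{equation}
Let $u=G-1$. Since $\int up=0$, we have $|\int u\nu|\le2\int_B|u|p$.
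By~\eqref{eq:N2} and Lemma~\ref{lem:flat}, this has expectation
$\lesssim\tau+a\sqrt{n\tau}\lesssim\tau$, which proves the second bound.

For the first, define $\Pi u=u\one_B+(\int u\nu)\one_{B^c}$. Then
\[
W=\sum_{i=1}^{2M}\bigl(\Gamma_i(X_i)-1\bigr)
-\sum_{i=1}^{2M}\Pi(\Gamma_i-1)(X_i).
\]
The first sum is twice the average of $V$ over the subsamples of size $M$. The
second is $2M$ times the average, over $U\subset S$ of size $M-1$, of
\[
\frac1{M+1}\sum_{i\notin U}\Pi\bigl(G(\cdot\mid U)-1\bigr)(X_i).
\]
Given the observations in $U$, these summands are independent and centred.
By~\eqref{eq:N2},
\[
\|(\Pi u)p\|_n\le3\|u\one_Bp\|_n
\le3\bigl(62\|p\one_B\|_n+\|(G-62)_+p\|_n\bigr).
\]
Now~\eqref{eq:N3} and Lemma~\ref{lem:flat} give~\eqref{eq:W}.

\emph{A posterior with side information.} Let $\varrho$ be the least integer
power of $2$ that is at least $h(\hat p,p)+\sqrt\tau$. Let $Z$ consist of the
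earlier observations, the indicator of $\cA$, the number $\varrho$, the set $O$
and the values $(X_i)_{i\notin O}$. Given $(\theta,Z)$, the values
$X_O=(X_i)_{i\in O}$ are independent with density $\nu$. For $i\in O$ put
\[
\bar\nu_i=\E[\nu\mid Z,X_{O-i}],\qquad
\ell_i=\log\frac{\nu(X_i)}{\bar\nu_i(X_i)}.
\]
We have $h(\nu,\hat p)\le3\varrho$, and both $\hat p$ and $\varrho$ are
determined by $Z$. By convexity of $h^2$, it follows that
$h(\nu,\bar\nu_i)\le6\varrho$. Moreover,
\begin{equation}\label{eq:tail}
\Prob(|\ell_i|>t\mid Z)\le9e^{-t}.
\end{equation}
Indeed, the lower tail is at most $e^{-t}$ by Markov's inequality. The event
$\ell_i>t$ implies $\bar\nu_i(X_i)<4e^{-t}r(X_i)$. This has probability at most
$8e^{-t}$, because $X_i$ has density $\bar\nu_i$ given $(Z,X_{O-i})$.

Let $\Phi$ be the logarithm of the posterior probability of the true $\theta$
given $(Z,X_O)$, and let $\Phi^\circ=\Phi-\E[\Phi\mid\theta,Z]$. These are
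integrable because the prior has finite support. By Bayes' formula,
$\Phi-\ell_i$ does not depend on $X_i$. Consequently
\begin{equation}\label{eq:ibp}
\E\,\Phi^\circ W=\E\sum_{i\in O}\ell_i\bigl(\Gamma_i(X_i)-c_i\bigr).
\end{equation}

To bound the left side, condition on $(\theta,Z)$ and reveal $X_O$ in order. The
martingale increment of $\Phi$ on revealing $X_i$ equals that of $\ell_i$. Clip
$\ell_i$ to $[-20L,20L]$. By~\eqref{eq:tail} and $|W|\le8nM$, this changes the
left side of~\eqref{eq:ibp} by at most $1$. Since
$\min(|\log y|,20L)\le CL|1-\sqrt y|$, each new increment has conditional
variance at most $CL^2\varrho^2$, and it is bounded by $40L$. As
$\varrho\ge n^{-1/2}$, Freedman's inequality shows that the sum of these
increments is $\lesssim\sqrt n\,\varrho$ in absolute value, except with
probability $n^{-10}$. The number $\varrho$ depends only on $\theta$ and the
earlier observations, so~\eqref{eq:W} gives
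\begin{equation}\label{eq:left}
|\E\,\Phi^\circ W|\lesssim na\sqrt n\,\E\varrho+1\le n\sqrt\tau\,\E\varrho+1.
\end{equation}

We turn to the right side of~\eqref{eq:ibp}. Relative entropy dominates $h^2$,
so integration over $X_i$ turns $c_i\ell_i$ into at least
$h^2(\nu,\bar\nu_i)-2|c_i-1|$. For the other term, put
$\Gamma_i^0=\min(\Gamma_i,\gamma_i/p)$ on $\{p>0\}$. Using $\log y\le y-1$ and
$\Gamma_i^0\nu\le(1+2\tau)\gamma_i$, we find
\[
\int\Gamma_i\nu\log\frac\nu{\bar\nu_i}
\le(1+2\tau)\int\gamma_i\frac\nu{\bar\nu_i}-c_i
+\int(\Gamma_i-\Gamma_i^0)\nu\Bigl(1+\log_+\frac\nu{\bar\nu_i}\Bigr).
\]
The function $\gamma_i$ is determined by $(Z,X_{O-i})$. Hence the first integral
on the right has conditional expectation at most $1$. The last integral has
expectation $\lesssim a$, by~\eqref{eq:close}, \eqref{eq:tail} and
$\Gamma_i\le4n$. Combining these estimates with~\eqref{eq:W}, \eqref{eq:ibp}
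and~\eqref{eq:left}, and using $1/n\le a\le\tau$, gives
\begin{equation}\label{eq:oracle}
\E\sum_{i\in O}h^2(\nu,\bar\nu_i)\lesssim n\bigl(\tau+\sqrt\tau\,\E\varrho\bigr).
\end{equation}

\emph{Removing the side information.} Except with probability $1/n$, we have
$|O|\ge M/2$ and $|O^c|\le4M\tau+CL$. On $\cA$, the density $\bar\nu_i$ is a
function of the observations and the triple $(\varrho,O,i)$. Evaluate this
function at every triple satisfying these size constraints, using an arbitrary
density where it is undefined. The number $\varrho$ has at most $CL$ possible
values, so the logarithm of the number of candidates is $\lesssim n\tau$.

By~\eqref{eq:oracle} and $h^2(\nu,p)\le2\tau$, the least squared Hellinger
distance from a candidate to $p$ has expectation
$\lesssim\tau+\sqrt\tau\,\E\varrho$. Select a candidate by~\eqref{eq:select},
using $n$ fresh observations. The lemma follows, since
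$\E\varrho\le2(\E h^2(\hat p,p))^{1/2}+2\sqrt\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
Risk is convex in the estimator. For each finite $F\subset\Theta$, the
separating hyperplane theorem in $\mathbf R^F$ therefore gives an estimator
$f_F$ with risk at most $2A$ throughout $F$. Order these sets by inclusion. Pass
to a subnet along which, for every integer $k$, $\min(f_F,k)$ converges weak* in
$L^\infty(\mu^{\otimes N+1})$ to some $f_k$. The functions $f_k$ increase to a
function $f$ with $\int f(\cdot\mid S)\le1$ for almost every $S$.

Fix $\theta$. The functions $0\le f'\le k$ with
$\E_\theta\|f'-\min(p,k)\|_n\le2A$ form a closed convex subset of $L^2$. It
eventually contains $\min(f_F,k)$, so it contains $f_k$. Letting $k\to\infty$
gives $\E_\theta\|f-p\|_n\le2A$.

For each sample, the set $\{f_F>k\}$ has $\mu$-measure at most $1/k$. Its
$P$-measure is therefore at most some $\eta_k\to0$ that depends only on $P$.
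Once $n\eta_k\le1$, inequality~\eqref{eq:N2} gives
$\int(f_F-k)_+\le\|f_F-p\|_n+\eta_k$. Passing to both limits yields
$\E_\theta(1-\int f)\le2A$. The estimator $f+1-\int f$ thus has risk at most
$4A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:qual}]
(a) Lemma~\ref{lem:prep} gives $\E\int(q-4np)_+\le Ca$, so the first condition
implies the third. An estimator as in the third condition has risk at most
$\eta+(K+1)/\sqrt N$ in $\|\cdot\|_N$, which gives the second. The second
implies the first by Theorem~\ref{thm:upper}.

(b) Take $q$ and $g$ from Lemma~\ref{lem:prep}. Let $m(x)=\E g(x\mid T)$,
$A=\{m<1\}$ and $\beta=\int_A(1-m)\,dP$. Since $\int g^2\,dP\le4n$, the average
of $k$ independent copies of $q$ has total variation risk at most
$Ca+\sqrt{4n/k}+\beta$.

Fix $t\ge1$ and let $\chi$ clip its argument to $[-t\sqrt n-1,t\sqrt n+1]$. Put
$Y_l=\sum_{j\le l}(\one_A(X_j)-P(A))$. By symmetry,
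\[
\E(\Lambda-1)\chi(Y_{n+1})=\E\Bigl[w\int_A(g-1)\,dP\Bigr],
\]
where $w=\chi(Y_n+1-P(A))-\chi(Y_n-P(A))$ lies in $[0,1]$. By Chebyshev's
inequality, $w=1$ except with probability $t^{-2}$. Hence
$\beta\le Ct\sqrt n\,a+t^{-2}$.

Letting $k\to\infty$, the limit of the minimax total variation risk is at most
$Ct\sqrt n\,(\alpha_n+2/n)+t^{-2}$ for all large $n$ and all $t\ge1$. If
$\liminf_n\sqrt n\,\alpha_n=0$, this limit is zero.
\end{proof}

\appendix
\section{Basic facts and definitions}\label{sec:facts}

Norms of the type $L^1+L^2$ are standard in the study of sums of independent
random variables~\cite{JS}. By the Hahn--Banach theorem,
\begin{equation}\label{eq:N1}
\|f\|_n=\sup\Bigl\{\int\phi f:\ |\phi|\le1,\ n\int\phi^2\,dP\le1\Bigr\}.
\end{equation}
The norm is thus monotone in $|f|$, and it is at most $\int|f|$. Taking $\phi$
proportional to $\one_B\operatorname{sign}f$ gives, for every measurable $B$,
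\begin{equation}\label{eq:N2}
\int_B|f|\le\|f\|_n\max\bigl(1,\sqrt{nP(B)}\bigr).
\end{equation}
If $\int f=0$ and $k\ge n$, then
\begin{equation}\label{eq:N3}
\E\Bigl|\frac1k\sum_{i=1}^k\frac{f(X_i)}{p(X_i)}\Bigr|+\int_{\{p=0\}}|f|
\le2\|f\|_n.
\end{equation}
Indeed, in a decomposition $f=f_1+f_2$ the first part contributes at most
$\int|f_1|$. The second contributes at most
$|\int f_2|+(k^{-1}\int f_2^2/p)^{1/2}$, and $|\int f_2|\le\int|f_1|$.

Let $F$ be a bounded function of finitely many independent variables
$X_1,X_2,\dots$, and let $D_j$ be such that $F-D_j$ does not depend on $X_j$.
For $\kappa\ge2$,
\begin{equation}\label{eq:square}
\|F-\E F\|_{L^\kappa}\le C\kappa^{3/2}
\Bigl\|\Bigl(\sum_jD_j^2\Bigr)^{1/2}\Bigr\|_{L^\kappa}.
\end{equation}
To see this, let $(\mathcal F_j)$ be the natural filtration. The martingale
increments of $F$ are $\E[D_j\mid\mathcal F_j]-\E[D_j\mid\mathcal F_{j-1}]$.
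Burkholder's inequality~\cite{Burkholder} bounds the left side by $C\kappa$
times the $L^\kappa$ norm of their square function. Then apply Jensen's
inequality and the dual form of Doob's inequality,
$\|\sum_j\E[Y_j\mid\mathcal F_j]\|_{L^t}\le t\|\sum_jY_j\|_{L^t}$ for $Y_j\ge0$,
with $t=\kappa/2$.

Freedman's inequality~\cite{Freedman} concerns a martingale started at zero,
with increments bounded by $c$ and conditional variances summing to at most $v$.
Its final value exceeds $t$ in absolute value with probability at most
$2\exp(-t^2/(2(v+ct)))$.

Finally, we use selection by robust tests~\cite{Birge}. Given probability
densities $f_1,\dots,f_k$ and $n$ independent observations from an arbitrary
density $p$, one can select an index $\hat\jmath$, by explicit pairwise tests,
such that
\begin{equation}\label{eq:select}
\E h^2(f_{\hat\jmath},p)\le C\Bigl(\min_jh^2(f_j,p)+\frac{1+\log k}n\Bigr).
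\end{equation}

\end{document}
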